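# Membership Testing in Markov Equivalence Classes in the Presence of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking a proposed causal graph should be cheaper than discovering one. For acyclic graphs on $n$ nodes, Zhang, Shiragur and Uhler (2024) showed that testing membership in a given Markov equivalence class (MEC) takes $\exp(\Theta(s))$ conditional independence tests, up to polynomial factors. Here $s$ is the size of the largest undirected clique of the MEC. They asked whether such bounds extend to cyclic graphs.

We determine how far they extend. If the hidden graph may contain *a single feedback edge*, then $2^{\Omega(n)}$ tests can be necessary, even for $s=2$ and in-degree four. If its strongly connected components have at most $f$ nodes, the worst-case complexity is $\exp(\Theta(s+f\log(2n/f)))$ for all $s\ge2$. For $s=1$, in contrast, $\binom n2$ tests suffice against arbitrary feedback. Finally, when the proposed graph is itself cyclic, it is NP-hard to decide whether it needs $O(n^2)$ or $(2-\varepsilon)^n$ tests. Thus no efficiently computable parameter can take the place of $s$ unless P = NP.

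## 1 INTRODUCTION

Causal models are often proposed before data are analyzed. Zhang et al. (2024) formalized the validation of such a model as *membership testing*: given the MEC of a directed acyclic graph (DAG) $\mathcal G$, use conditional independence (CI) tests to decide whether a hidden DAG $\mathcal H$ lies in it. They proved that $O(n^32^s)$ tests suffice and that $\exp(\Omega(s))$ are necessary for every MEC. A single easily computed parameter therefore describes the cost of each instance.

This guarantee assumes that the hidden graph is acyclic. In economics and biology, however, an overlooked feedback loop is one of the ways in which a proposed model can be wrong. The extension to cyclic graphs is the first open direction listed by Zhang et al. (2024, Section 7), and it is our subject:

> *How many CI tests does it take to validate a given MEC when the hidden graph may contain feedback?*

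We show that the bound in terms of $s$ fails as soon as one feedback edge is allowed. The cost can then be exponential in $n$, with a base that tends to $2$ as the constant $s$ grows. This base is optimal, since there are only $\binom n22^{n-2}$ pairwise CI tests.

We then give a tester whose cost is controlled by $s$ and the size of the strongly connected components. It matches our lower bound up to a constant factor in the exponent. Lastly, we show that an efficiently computable instance-by-instance characterization is impossible for cyclic hypotheses, unless P = NP.

**Organization.** Section 2 fixes notation, and Section 3 states the results and the ideas behind them. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats cyclic hypotheses, and Section 7 lists open questions. Proofs of the technical lemmas are in the appendix.

### 1.1 Related Works

The closest work is Zhang et al. (2024). Our lower bound follows their strategy of hiding an extra independence behind one of many conditioning sets. Their sets range over the subsets of a clique, while ours range over the subtrees of a tree. Their upper bound uses Chickering's (2002) proof of Meek's conjecture, which concerns pairs of DAGs. We replace it by a reordering argument in the same spirit that allows one graph to be cyclic.

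For learning DAGs, the PC algorithm uses polynomially many tests at bounded in-degree (Spirtes et al., 2000). Franquesa Monés et al. (2026) achieve $n^{O(s)}$ tests and prove a lower bound of $2^s-s-1$. Korhonen et al. (2024) give query bounds for undirected models.

For cyclic graphs, Spirtes (1995) and Koster (1996) showed that d-separation describes the independences of linear feedback models. Richardson (1996a) gave a learning algorithm that is polynomial at bounded total degree. Semnani and Robeva (2023) learn by searching over partially ordered partitions into strong components. Equivalence of two explicitly given graphs is decidable in polynomial time (Richardson, 1996b; Claassen and Mooij, 2023). Component size also appears in lower bounds on interventions (Mokhtarian et al., 2023) and on samples in non-Gaussian models (Oh et al., 2026). We know of no earlier bounds specific to membership testing with feedback.

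## 2 PRELIMINARIES

### 2.1 Graph Definitions

Graphs have a node set $V$ of size $n$ and no loops. A directed graph may contain both $a\to b$ and $b\to a$. We write $S+a$ for $S\cup\{a\}$ and $S-a$ for $S\setminus\{a\}$.

The *family* of a node $v$ consists of $v$ and its parents $\mathrm{pa}(v)$. The set $\mathrm{an}(S)$ consists of $S$ and all nodes with a directed path to $S$. A set is *ancestral* if $\mathrm{an}(S)=S$. A *strong component* is a maximal set of nodes that are all ancestors of one another.

For an ancestral set $W$ of $\mathcal H$, the *moral graph* $\mathcal H^m_W$ is the undirected graph on $W$ obtained by making the family of each node of $W$ a clique. We write $\mathcal H^m=\mathcal H^m_V$.

### 2.2 D-Separation and Conditional Independence

For disjoint sets $A,B,C$, we write $A\perp_{\mathcal H}B\mid C$ if $C$ separates $A$ from $B$ in $\mathcal H^m_{\mathrm{an}(A\cup B\cup C)}$. This is d-separation. A linear Gaussian model on $\mathcal H$ with generic parameters has exactly these independences (Spirtes, 1995, Theorems 1 and 3). Hence d-separation satisfies symmetry, decomposition, weak union, contraction and intersection.

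We use four facts. The first three follow from the definition, and the last from these axioms.

- **(D1)** For ancestral $W$, we have $a\perp b\mid W-a-b$ if and only if $a,b\in W$ are nonadjacent in $\mathcal H^m_W$.
- **(D2)** If $a\perp b\mid C$ and $e\in\mathrm{an}(C+a+b)-a-b$, then $a\perp b\mid C+e$.
- **(D3)** If $a\perp b\mid C\cup D$ and $D\cap\mathrm{an}(C+a+b)=\varnothing$, then $a\perp b\mid C$.
- **(D4)** If $a\perp D\mid C+b$, then $a\perp b\mid C$ if and only if $a\perp b\mid C\cup D$.

We write $\mathcal H\le\mathcal G$ if every d-separation of $\mathcal G$ holds in $\mathcal H$.

**Independence Query Oracles.** A *CI test*, or *query*, is a triple $(A,B\mid C)$ of disjoint sets with $A,B$ nonempty. The oracle reports whether $A\perp_{\mathcal H}B\mid C$. We say that $\mathcal H$ *passes* the test if its answer equals that of $\mathcal G$.

Nonlinear feedback models use $\sigma$-separation instead. Under that criterion every directed graph is equivalent to a DAG (Spirtes, 1995; Forré and Mooij, 2017), so the acyclic theory already applies.

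### 2.3 Markov Equivalence Classes

The MEC $[\mathcal G]$ consists of all directed graphs with the same d-separations as $\mathcal G$. Two DAGs are equivalent exactly when they share their skeleton and v-structures (Verma and Pearl, 1990).

For a DAG $\mathcal G$, the *essential graph* $\mathcal E(\mathcal G)$ directs the edges on which all DAGs in $[\mathcal G]$ agree and leaves the others undirected. Its parent sets are denoted $\mathrm{pa}_{[\mathcal G]}$, and $s$ is the size of its largest undirected clique. The following facts are standard.

- **(E1)** Nodes joined by an undirected edge have the same $\mathrm{pa}_{[\mathcal G]}$ (Andersson et al., 1997).
- **(E2)** In a DAG $\mathcal G'\in[\mathcal G]$, each $\mathrm{pa}_{\mathcal G'}(v)$ is the union of $\mathrm{pa}_{[\mathcal G]}(v)$ and a possibly empty undirected clique. There are at most $n2^s$ such cliques (Zhang et al., 2024, Section 5).
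- **(E3)** If $\mathrm{pa}_{\mathcal G}(w)=\mathrm{pa}_{\mathcal G}(u)+u$, then the edge $uw$ is undirected in $\mathcal E(\mathcal G)$ (Chickering, 1995).
- **(E4)** A DAG without v-structures can be reoriented, creating no cycle or v-structure, so that any prescribed node is a source (Andersson et al., 1997).

## 3 MAIN RESULTS

**Testing Problem.** Given $\mathcal G$ and oracle access to a directed graph $\mathcal H$, decide whether $\mathcal H\in[\mathcal G]$. Let $Q_f(\mathcal G)$ be the optimal deterministic worst-case number of tests when the strong components of $\mathcal H$ have at most $f$ nodes. The acyclic problem is $f=1$. We write $Q=Q_n$.

The lower bounds in Theorems 1 and 5 also hold for adaptive randomized testers with error at most $1/3$. Put
$$\beta_s=(2^s-1)^{(s-1)/s^2},$$
so that $\beta_2=3^{1/4}$ and $\beta_s\to2$ as $s\to\infty$.

**Theorem 1.**

*(a) Fix $s\ge2$. For every large $n$ there is a DAG $\mathcal G$, with undirected cliques of size at most $s$, whose testing requires $\Omega(\beta_s^{\,n})$ CI tests. This holds even if both graphs have in-degree at most $s+2$ and $\mathcal H$ is promised to be acyclic after the deletion of one known edge.*

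*(b) For $16\le f\le n$ there is a DAG $\mathcal G$ with $s\le2$ and $Q_f(\mathcal G)\ge\frac13(2n/f)^{f/32}$.*

Part (a) also shows that learning the MEC of a cyclic graph of in-degree four takes $2^{\Omega(n)}$ tests. Part (b) is matched by the following algorithm.

**Theorem 2.** *For every DAG $\mathcal G$ and $1\le f\le n$,*
$$Q_f(\mathcal G)=O\big(n^4\,2^s\,(2en/f)^f\big).$$
*The tester is nonadaptive and uses polynomial time per test.*

**Corollary 3.** *Let $n\ge4$, $2\le s\le n$ and $1\le f\le n$. The maximum of $Q_f(\mathcal G)$ over DAGs with undirected cliques of size at most $s$ is*
$$\exp\big(\Theta(s+f\log(2n/f))\big).$$

The condition $s\ge2$ cannot be dropped.

**Theorem 4.** *If $\mathcal G$ is a DAG with $s=1$, then $Q(\mathcal G)\le\binom n2$.*

Corollary 3 concerns the worst $\mathcal G$, whereas the bounds of Zhang et al. are tight for each $\mathcal G$. Our last theorem shows that this stronger kind of result does not extend to cyclic hypotheses.

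**Theorem 5.** *For each $\varepsilon\in(0,1)$ there is a constant $c$ for which the following is NP-hard. Given a directed graph $\mathcal G$, distinguish $Q(\mathcal G)\le cn^2$ from $Q(\mathcal G)\ge(2-\varepsilon)^n$.*

### 3.1 Overview of Techniques

**Lower Bound.** Take adjacent nodes $x,y$ that are both parents of every node of a large tree. In the hidden graph, we reverse an arbitrary rooted subtree. Each of its nodes keeps only one of $x,y$ as a parent, according to the parity of its depth. Moralization restores all the deleted edges except $xy$.

One feedback edge then makes the subtree strongly connected, which hides the new colliders. The only visible change is that $x$ and $y$ can be separated. To separate them, a test must condition on every tree node inside the subtree and on none outside it.

**Upper Bound.** We perform an insertion sort on a topological order of $\mathcal G$, aiming at an order of the strong components of $\mathcal H$. Each step moves one node past at most $f$ others. Either the step can be carried out within $[\mathcal G]$, or a test localized at these $f+1$ nodes fails.

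**Hardness.** The families of a directed graph form a cover of its moral graph by $n$ cliques. We build a graph in which one clique can be spared exactly when a given graph is 3-colorable. That spare clique is what allows the reversed tree to be attached.

### 3.2 Canonical CI Tests

Let $\mathcal G$ be a DAG. Fix a topological order, and let $\mathrm{pre}(v)$ be the set of nodes before $v$. The first two classes below adapt those of Zhang et al.

**Definition 6 (Class-I tests).** For $v\in V$ and $p\in\mathrm{pre}(v)$, query $(v,p\mid\mathrm{pre}(v)-p)$.

**Definition 7 (Class-II tests).** Take a set $Y$ with $1\le|Y|\le f+1$ and a possibly empty undirected clique $K$. Put $L=(\mathrm{pa}_{[\mathcal G]}(Y)\cup K)\setminus Y$. For $t\in Y$, $p\in(Y\cup L)-t$ and $Z\subseteq Y$, query $(t,p\mid(L\cup Z)-t-p)$.

**Definition 8 (Class-III tests).** Take nonadjacent $a,b$, let $X$ be their set of common children, and take $Y\subseteq X$ with $1\le|Y|\le f$. Let $D$ consist of $X\setminus Y$ and all nodes reachable from it along directed edges of $\mathcal E(\mathcal G)$. Query $(a,b\mid(V\setminus D)-a-b)$.

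## 4 LOWER BOUND

All our lower bounds use the following observation.

**Lemma 9.** *Suppose $\mathcal H_1,\dots,\mathcal H_N\notin[\mathcal G]$, and each test is failed by at most one of them. On the oracle for $\mathcal G$, a deterministic tester makes at least $N$ tests, and a randomized tester makes at least $N/3$ in expectation.*

*Proof.* With the same random bits, the runs on $\mathcal G$ and $\mathcal H_i$ coincide until a test that $\mathcal H_i$ fails. So the run on $\mathcal G$ must contain such a test with probability at least $1/3$, or with certainty in the deterministic case. Sum over $i$. ∎

We describe the construction in a form that Section 6 can reuse. Let $M_0$ be an undirected graph on a set $R$, containing a triangle $x,y,w$. Let $T$ be a tree with root $w$ and no other node in $R$. We write $\pi(v)$ for the predecessor of $v$ in $T$.

The immediate successors of each tree node are partitioned into ordered groups, called *broods*. Let $M$ be obtained from $M_0$ by making $J\cup\{v,x,y\}$ a clique for each brood $J$ of each node $v$.

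A set $\sigma\subseteq T$ is *admissible* if:

- it is a subtree containing $w$;
- the successors in $\sigma$ of any node lie in a single brood; and
- every node of $\sigma$ of odd depth has a successor in $\sigma$.

Given a directed graph $\mathcal F$ on $R\cup\sigma$, let $\mathcal F^+$ be obtained by *hanging* each $v\in T\setminus\sigma$. This means that the parents of $v$ are $x$, $y$, $\pi(v)$, and the members of its brood that precede $v$ or lie in $\sigma$.

**Lemma 10.** *Suppose $\mathcal F^m$ equals $M[R\cup\sigma]$, possibly without the edge $xy$. Let $W\supseteq R\cup\sigma$ be ancestral in $\mathcal F^+$. Then $M[W]$ and $M$ have the same separations among subsets of $W$. If $W\ne R\cup\sigma$, then also $(\mathcal F^+)^m_W=M[W]$.*

Now let $\mathcal H_0$ be a directed graph on $R$ with
$$\mathcal H_0^m=M_0-xy,\qquad \mathrm{pa}_{\mathcal H_0}(w)=\{y\},\qquad \mathrm{an}_{\mathcal H_0}(y)=R.\tag{1}$$
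Set $h(v)=y$ for tree nodes of even depth and $h(v)=x$ for those of odd depth. For admissible $\sigma$, define $\mathcal H_\sigma$ as follows.

- Nodes of $R-w$ keep their parents from $\mathcal H_0$.
- The parents of $v\in\sigma$ are $h(v)$ and the successors of $v$ in $\sigma$.
- The remaining nodes are hung.

**Lemma 11.** *We have $x\perp_{\mathcal H_\sigma}y\mid(R\cup\sigma)-x-y$. Moreover, suppose a query $(A,B\mid C)$ involves a node of $T$, or a node reachable from $y$ in $\mathcal H_0$ (including $y$). If its answer in $\mathcal H_\sigma$ differs from separation in $M$, then $C\cap T=\sigma$.*

**Lemma 12.** *For $s\ge2$ and $k\ge1$, there is a tree with $1+ks(s+1)$ nodes and at least $\beta_s^{\,ks(s+1)}$ admissible sets, in which each internal node has a single brood, of size $s$.*

*Proof of Theorem 1.* Take $R=\{x,y,z,w,w'\}$, and let $M_0$ be the complete graph on $R$ without the edge $yz$. Define $\mathcal G_0$ and $\mathcal H_0$ by the following table.

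| node | parents in $\mathcal G_0$ | parents in $\mathcal H_0$ |
|---|---|---|
| $x,\ z$ | none | none |
| $w'$ | $x,z$ | $x,z,w$ |
| $w$ | $x,z,w'$ | $y$ |
| $y$ | $x,w,w'$ | $w'$ |

Then $\mathcal G_0^m=M_0$, and (1) holds. Let $\mathcal G=\mathcal G_0^+$, which is a DAG. Suppose all broods have size at most $s$.

*The undirected cliques are small.* The four edges from $\{x,z\}$ to $\{w,w'\}$ lie in v-structures. We now apply Meek's (1995) first two rules, which forbid new v-structures and directed triangles.

- Since $z$ and $y$ are nonadjacent, $w\to y$ and $w'\to y$ are directed. Hence so is $x\to y$.
- For $v\in T-w$, the nodes $w'$ and $v$ are nonadjacent, so $y\to v$ is directed. Hence so is $x\to v$.
- Each edge $\pi(v)\to v$ is directed by the first rule and induction on depth, starting from $z\to w$.

Only $ww'$ and edges within broods can be undirected, so undirected cliques have size at most $s$.

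*One edge carries all feedback.* Delete $w'\to y$ from $\mathcal H_\sigma$. A topological order is then $x,y,z$, followed by $\sigma$ in decreasing depth, then $w'$, then the hung nodes. The only nontrivial strong component of $\mathcal H_\sigma$ is $\sigma+y+w'$. All in-degrees in $\mathcal G$ and $\mathcal H_\sigma$ are at most $s+2$.

*Each test exposes at most one $\sigma$.* All our graphs satisfy $x\perp z\mid\varnothing$. We claim that $\mathcal G$ answers every other query by separation in $M$. If the ancestral set of the query contains $R$, this is Lemma 10. Otherwise the query lies within $\{x,z,w,w'\}$, a clique of $M$, on which $\mathcal G$ has no other independence.

Every other query involves a node besides $x$ and $z$, so Lemma 11 applies to it. Thus $\mathcal H_\sigma\notin[\mathcal G]$, and $\mathcal H_\sigma$ can fail $(A,B\mid C)$ only when $C\cap T=\sigma$. Adding isolated nodes changes none of this. By Lemma 9, it remains to count admissible sets.

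For (a), use Lemma 12 with $k=\lfloor(n-5)/(s^2+s)\rfloor$.

For (b), let $\ell=2^j$ be largest with $j$ odd and $\ell\le f/8$. Then $\ell\ge2$ and $\ell>f/32$. Take a complete binary tree of depth $j$, with each pair of siblings forming a brood. Give each of its $\ell$ leaves $m$ singleton broods, where
$$m=\lfloor(n-3)/\ell\rfloor-2\ \ge\ 8n/f-9/2\ \ge\ 2n/f.$$
The graph has $(m+2)\ell+3\le n$ nodes. The binary tree together with one successor of each of its leaves is admissible. It gives a strong component of size $3\ell+1\le f$. There are $m^\ell\ge(2n/f)^{f/32}$ such sets. ∎

## 5 UPPER BOUND

**Algorithm 1 (Membership testing with feedback).** Given a DAG $\mathcal G$ and a bound $f$, perform all tests of classes I, II and III. Return True if and only if $\mathcal H$ passes all of them.

Every $\mathcal H\in[\mathcal G]$ is accepted, so we need only prove the converse.

### 5.1 Class-I Tests Imply $\mathcal H\le\mathcal G$

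**Lemma 13.** *Suppose $\mathcal H$ passes all class-I tests. Then $\mathcal H\le\mathcal G$. Moreover, let $P$ be ancestral in a DAG $\mathcal G'\in[\mathcal G]$, and let $\tau$ be a strong component of $\mathcal H$ disjoint from $P$. Then at most one node of $\tau$ has all its $\mathcal G'$-parents in $P$.*

*Proof.* By intersection, $v\perp_{\mathcal H}\mathrm{pre}(v)\setminus\mathrm{pa}_{\mathcal G}(v)\mid\mathrm{pa}_{\mathcal G}(v)$ for every $v$. Under the axioms of Section 2.2, these statements imply all d-separations of $\mathcal G$ (Verma and Pearl, 1988).

Two nodes of $\tau$ with all parents in $P$ would be d-separated by $P$ in $\mathcal G'$, and hence in $\mathcal H$. But $\mathcal H$ has a directed path between them inside $\tau$. ∎

### 5.2 Class-II Tests Align the Two Graphs

A *window* is a pair of disjoint sets $(P,Y)$ with $|Y|\le f+1$ such that, in some DAG $\mathcal G'\in[\mathcal G]$, both $P$ and $P\cup Y$ are ancestral and $\mathcal G'[Y]$ has exactly one source. There can be exponentially many windows, but class II covers all of them.

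**Lemma 14.** *Suppose $\mathcal H$ passes classes I and II, and let $(P,Y)$ be a window. For $t\in Y$, $p\in(P\cup Y)-t$ and $Z\subseteq Y$,*
$$t\perp_{\mathcal H}p\mid(P\cup Z)-t-p\quad\Longrightarrow\quad t\perp_{\mathcal G}p\mid(P\cup Z)-t-p.$$

The next lemma is the insertion sort that replaces Meek's conjecture.

**Lemma 15.** *Suppose $\mathcal H$ passes classes I and II and has strong components of size at most $f$. Then there are a DAG $\mathcal G'\in[\mathcal G]$ and an order $\tau_1,\tau_2,\dots$ of these components such that each $P_i=\tau_1\cup\dots\cup\tau_i$ is ancestral in both $\mathcal G'$ and $\mathcal H$.*

### 5.3 Class-III Tests Imply $\mathcal G\le\mathcal H$

*Proof of Theorem 2.* Suppose $\mathcal H$ passes all tests, and take $\mathcal G'$ and $P_i$ from Lemma 15. Let $W$ be ancestral in $\mathcal H$. We show that $W$ is ancestral in $\mathcal G'$ and that $(\mathcal G')^m_W\subseteq\mathcal H^m_W$. This gives $\mathcal G\le\mathcal H$, and then $\mathcal H\in[\mathcal G]$ by Lemma 13.

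*Edges of $\mathcal G'$.* Let $p\to t$ in $\mathcal G'$, with $t\in W\cap\tau_i$. By Lemma 13, $(P_{i-1},\tau_i)$ is a window. By Lemma 14 and (D1), some node of $P_i$ has both $p$ and $t$ in its $\mathcal H$-family. That node lies in $\tau_i\subseteq W$, because $P_{i-1}$ is ancestral. So $p\in W$, and $pt$ is an edge of $\mathcal H^m_W$.

*Edges added by moralization.* Let $a,b$ be nonadjacent in $\mathcal G'$, and suppose their set $X$ of common children meets $W$. Choose the least $i$ for which $W_0=W\cap P_i$ meets $X$. Then $W_0$ is ancestral in both graphs, and $Y=X\cap W_0\subseteq\tau_i$ has at most $f$ nodes. Let $D$ be as in Definition 8.

We claim that $D$ consists exactly of $X\setminus Y$ and its descendants in $\mathcal G'$. It suffices to show that if $v\in D$ and $v\to v'$ in $\mathcal G'$, then $v'\in D$. This is clear when the edge is directed in $\mathcal E(\mathcal G)$. Otherwise (E1) gives $\mathrm{pa}_{[\mathcal G]}(v)=\mathrm{pa}_{[\mathcal G]}(v')$, and there are two cases.

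- If $v\notin X\setminus Y$, this parent set meets $D$, so $v'\in D$.
- If $v\in X\setminus Y$, this parent set contains $a$ and $b$, so $v'\in X$. Also $v'\notin W_0$, since $v\notin W_0$. Hence $v'\in X\setminus Y$.

Thus $V\setminus D$ is ancestral in $\mathcal G'$, contains $W_0$, and meets $X$ exactly in $Y$.

Suppose $a,b$ are nonadjacent in $\mathcal H^m_W$. Then $a\perp_{\mathcal H}b\mid W'-a-b$ holds for $W'=W_0$. Enlarge $W'$ to $V\setminus D$ one node at a time, in a topological order of $\mathcal G'$. Each added node $v$ is outside $X$, so, say, $a$ is not its parent. Then $a\perp v\mid W'-a$ holds in $\mathcal G'$ and hence in $\mathcal H$. By (D4), the independence of $a$ and $b$ persists after adding $v$.

We reach $a\perp_{\mathcal H}b\mid(V\setminus D)-a-b$. This is false in $\mathcal G$, since the conditioning set contains a common child. So $\mathcal H$ fails a class-III test, a contradiction.

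*Number of tests.* The number of pairs $Z\subseteq Y$ in class II is
$$\sum_{k=1}^{f+1}\binom nk2^k\ \le\ 2n\sum_{k=0}^{f}\binom nk2^k\ \le\ 2n(2en/f)^f.$$
There are at most $n2^s$ choices of $K$ and $n^2$ choices of $(t,p)$. Classes I and III contain $O(n^2(en/f)^f)$ tests. The cliques can be listed efficiently because the undirected part of $\mathcal E(\mathcal G)$ is chordal. ∎

*Proof of Corollary 3.* The upper bound is Theorem 2, since $\log n=O(f\log(2n/f))$. Zhang et al. (2024, Theorem 1) give the lower bound $\exp(\Omega(s))$, already for $f=1$.

Theorem 1(b) gives $\exp(\Omega(f\log(2n/f)))$ when $f\ge16$. For $f<16$, apply Lemma 9 to a matching with $\lfloor n/2\rfloor$ edges and its single-edge deletions. A test detects a deletion only if that edge is the unique edge between $A$ and $B$, so $\lfloor n/2\rfloor$ tests are needed. The larger of the bounds in $s$ and in $f$ has the stated form. ∎

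### 5.4 Fully Directed Essential Graphs

*Proof of Theorem 4.* We show that the $\binom n2$ class-I tests suffice. Suppose $\mathcal H$ passes them. If $W\not\ni v$ is ancestral in $\mathcal G$ and contains $\mathrm{pa}_{\mathcal G}(v)$, then for $p\in W$,
$$p\in\mathrm{pa}_{\mathcal G}(v)\iff v\not\perp_{\mathcal H}p\mid W-p.\tag{2}$$
For nonparents this follows from $\mathcal H\le\mathcal G$. For parents, (D4) shows that the conditioning sets $W-p$, $\mathrm{pa}_{\mathcal G}(v)-p$ and $\mathrm{pre}(v)-p$ give the same answer.

Call $v$ *inverted* if $v\in\mathrm{an}_{\mathcal H}(\mathrm{pre}(v))$. If no node is inverted, then $\mathcal H$ is a DAG with the same topological order, and the tests give $\mathcal H=\mathcal G$.

Otherwise, let $w$ be the first inverted node. Follow a directed path of $\mathcal H$ from $w$ until it first meets $\mathrm{pre}(w)$. By (2), it does so at a $\mathcal G$-parent of $w$. Hence $w\in\mathrm{an}_{\mathcal H}(W)$, where $W=\mathrm{an}_{\mathcal G}(w)-w$. Let $u$ be the last node of $W$. It is a $\mathcal G$-parent of $w$.

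Let $M'=\mathcal H^m_{\mathrm{an}_{\mathcal H}(W)}$. Call two nodes *linked* if a path of $M'$ joins them with no interior node in $W$. By (2), a node $p\in W-u$ is a $\mathcal G$-parent of $w$ exactly when it is linked to $w$, and likewise for $u$. Also, $u$ is linked to $w$. Since $w\notin W$, every $p$ linked to $w$ is linked to $u$.

For the converse, let $\tau$ be the strong component of $u$ in $\mathcal H$. Since $u$ is not inverted, $\tau$ is disjoint from $\mathrm{an}_{\mathcal H}(W-u)$. Hence every $\mathcal H$-child of $u$ in $\mathrm{an}_{\mathcal H}(W)$ lies in $\tau$. There are two cases.

- If $\tau=\{u\}$, the neighbors of $u$ in $M'$ are its $\mathcal H$-parents, which form a clique.
- Otherwise $\tau-u$ is connected in $M'$. Indeed, each of its nodes has a directed path within $\tau-u$ to a parent of $u$, and these parents are pairwise adjacent. Moreover, every family in $M'$ that contains $u$ meets $\tau-u$. So every neighbor of $u$ lies in, or is adjacent to, $\tau-u$.

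In both cases, a walk through $u$ can be rerouted around $u$ without using new nodes of $W$. So every $p\in W-u$ linked to $u$ is linked to $w$.

Therefore $\mathrm{pa}_{\mathcal G}(w)=\mathrm{pa}_{\mathcal G}(u)+u$. By (E3), this contradicts $s=1$. ∎

## 6 CYCLIC HYPOTHESES

We reduce from 3-colorability of planar graphs of maximum degree four, which is NP-complete (Garey et al., 1976). Such a graph $\Gamma$, with node set $U$, can be 4-colored in polynomial time by Brooks' theorem (Lovász, 1975). Let $U_1,\dots,U_4$ be the color classes. The idea of encoding colorings as clique covers of the edges at an apex goes back to Kou et al. (1978).

The *base nodes* are those of $U$ together with $x,y,w,r_1,r_2,r_3$. The following pairs of base nodes are called *routine*:

- the nonadjacent pairs of $\Gamma$;
- the pairs joining a node of $U$ to one of $x,y,r_1,r_2,r_3$;
- the pairs $wx$ and $wy$.

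Add a directed cycle of new nodes, the *ring*, in which every third node is a *station*. There is one station for each routine pair, and it has both members of the pair as additional parents. There is also one station for each node of $U+x+y$, and it is the only parent of that node.

Let $R$ consist of all base and ring nodes. We have specified the family $K_v$ of each node $v$ in $R'=R\setminus\{w,r_1,r_2,r_3\}$. Complete the definition of $\mathcal G_0$ by
$$\mathrm{pa}(r_j)=U_j+w\quad(j=1,2,3),\qquad\mathrm{pa}(w)=U_4+x+y.$$
Every base node is a parent of a station and is reachable from the ring, so $\mathcal G_0$ is strongly connected.

Let $M_0=\mathcal G_0^m$. Its edges between base nodes are the routine pairs, the edge $xy$, and all pairs $wr_j$ and $wu$ with $u\in U$.

Attach a tree $T$ from Lemma 12 at $w$, define $M$ as in Section 4, and set $\mathcal G=\mathcal G_0^+$. Every nonempty ancestral set of $\mathcal G$ contains $R$. By Lemma 10, d-separation in $\mathcal G$ is therefore separation in $M$.

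**Lemma 16.** *Suppose $\Gamma$ is not 3-colorable and $\mathcal H^m=M$. Then $R$ is ancestral in $\mathcal H$, and every ancestral set of $\mathcal H$ that meets $R$ contains $R$.*

*Proof of Theorem 5.* Choose $s$ with $\beta_s>2-\varepsilon$. In Lemma 12, take $k$ to be a large enough constant multiple of $|R|$ that $\frac13\beta_s^{\,n-|R|}\ge(2-\varepsilon)^n$. The construction takes polynomial time.

*Suppose $\Gamma$ has a 3-coloring $U_1',U_2',U_3'$.* Obtain $\mathcal H_0$ from $\mathcal G_0$ by setting $\mathrm{pa}(r_j)=U_j'+w$ and $\mathrm{pa}(w)=\{y\}$. This graph is strongly connected and has moral graph $M_0-xy$. So (1) holds, and Lemma 11 applies to every query. Lemmas 9 and 12 give $Q(\mathcal G)\ge(2-\varepsilon)^n$.

*Suppose $\Gamma$ is not 3-colorable.* Perform the following tests:

1. $(a,b\mid V-a-b)$ for all distinct $a,b$;
2. $(a,b\mid R-a-b)$ for all distinct $a,b\in R$;
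3. $(a,b\mid C)$ for all $a\notin R$, all sets $C$ of $M$-neighbors of $a$, and all $b\notin C+a$.

Nodes outside $R$ have at most $2s+2$ neighbors, so there are at most $(1+4^{s+1})n^2$ tests. Suppose $\mathcal H$ passes them. The first group gives $\mathcal H^m=M$, and hence $\mathcal H\le\mathcal G$.

Let $W$ be ancestral in $\mathcal H$, and let $a,b\in W$ be nonadjacent in $\mathcal H^m_W$. If both lie in $R$, then $R\subseteq W$ by Lemma 16, and $a\perp_{\mathcal H}b\mid R-a-b$. If, say, $a\notin R$, then the neighbors of $a$ in $\mathcal H^m_W$ d-separate it from $b$. In either case the statement was tested, so a subset of $W$ separates $a$ from $b$ in $M$.

It follows that consecutive visits to $W$ along any path of $M$ are adjacent in $\mathcal H^m_W$. Every separation in $\mathcal H^m_W$ therefore holds in $M$. This proves $\mathcal G\le\mathcal H$, so $\mathcal H\in[\mathcal G]$. ∎

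**Corollary 17.** *Unless P = NP, neither of the following exists for general directed graphs:*

1. *a polynomial-time computable parameter $\kappa(\mathcal G)$ with $\exp(\Omega(\kappa))/n^{O(1)}\le Q(\mathcal G)\le\exp(O(\kappa))\,n^{O(1)}$;*
2. *a deterministic tester whose running time is polynomial in $n$ and $Q(\mathcal G)$.*

*Proof.* Such a parameter would be $O(\log n)$ in one case of Theorem 5 and $\Omega(n)$ in the other. Such a tester could be simulated with $\mathcal H=\mathcal G$. It would halt in polynomial time in the first case, and by Lemma 9 it would make exponentially many tests in the second. ∎

When both graphs are acyclic, Zhang et al. provide both the parameter and the tester.

## 7 DISCUSSION

The undirected clique size controls membership testing, up to polynomial factors, as long as feedback is confined to components of bounded size. Without that restriction, one feedback edge can make testing almost as costly as asking every query.

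Several questions remain. Corollary 3 does not determine the constant in the exponent. For fixed $s\ge2$ and $f=3\cdot2^j+1$ with $j$ odd, our proofs give $\Omega(n^{(f-1)/3})$ and $O(n^{f+4})$. Theorem 5 uses a cyclic hypothesis, so an efficiently computable instance-wise parameter may still exist when $\mathcal G$ is acyclic and only $\mathcal H$ has feedback. Finally, we count oracle calls, and the number of samples needed to detect the independence hidden in $\mathcal H_\sigma$ is a separate question.

## References

- Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.
- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR* 3.
- Claassen, T. and Mooij, J. M. (2023). Establishing Markov equivalence in cyclic directed graphs. arXiv:2309.03092.
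- Forré, P. and Mooij, J. M. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.
- Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.
- Korhonen, T., Fomin, F. V., and Parviainen, P. (2024). Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562.
- Koster, J. T. A. (1996). Markov properties of nonrecursive causal models. *Annals of Statistics* 24.
- Kou, L. T., Stockmeyer, L. J., and Wong, C. K. (1978). Covering edges by cliques with regard to keyword conflicts and intersection graphs. *Communications of the ACM* 21.
- Lovász, L. (1975). Three short proofs in graph theory. *Journal of Combinatorial Theory B* 19.
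- Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.
- Mokhtarian, E., Salehkaleybar, S., Ghassami, A., and Kiyavash, N. (2023). A unified experiment design approach for cyclic and acyclic causal models. *JMLR* 24.
- Oh, S., Han, S., and Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
- Richardson, T. (1996a). A discovery algorithm for directed cyclic graphs. *UAI*.
- Richardson, T. (1996b). A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *UAI*.
- Semnani, P. and Robeva, E. (2023). Causal structure learning in directed, possibly cyclic, graphical models. arXiv preprint.
- Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
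- Verma, T. and Pearl, J. (1988). Causal networks: semantics and expressiveness. *UAI*.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Zhang, J., Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.

## A OMITTED PROOFS OF LOWER BOUND

### A.1 Proof of Lemma 10

Every edge of $M$ at a hung node is an edge of $\mathcal F^+$. The family of a hung node is a clique of $M$ containing $x$ and $y$. These two facts give the second claim.

For the first, note that hung nodes lie on no directed cycle and have only hung children. Delete the nodes outside $W$ from $M$, children before parents. When a node is deleted, its remaining neighbors are its parents, which form a clique. Deleting such a node changes no separation among the other nodes. ∎

### A.2 Proof of Lemma 11

The set $W_0=R\cup\sigma$ is ancestral in $\mathcal H_\sigma$. We first show that its moral graph is $M[W_0]-xy$.

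Every family of a node of $W_0$ is a clique of $M$, and none contains both $x$ and $y$. The edges of $M_0-xy$ are covered by (1). For $v\in\sigma-w$, the family of $\pi(v)$ joins $v$ to $\pi(v)$, to $h(\pi(v))$, and to the other members of its brood in $\sigma$. Its own family joins it to $h(v)$. Since $\{h(v),h(\pi(v))\}=\{x,y\}$, all remaining edges are covered. The first claim now follows from (D1).

Every tree node is reachable from $y$ in $\mathcal H_\sigma$. Indeed, hung nodes and even-depth nodes of $\sigma$ are children of $y$, and each odd-depth node of $\sigma$ is a child of an even-depth successor. Also $\mathrm{an}(y)=W_0$. So the ancestral set $W$ of the query contains $W_0$.

If $W\ne W_0$, Lemma 10 shows that the answer agrees with $M$. A disagreement thus requires $W=W_0$. By Lemma 10 again, $C$ must then separate $A$ from $B$ in $M[W_0]-xy$ but not in $M[W_0]$. So some path from $A$ to $B$ in $M[W_0]$ avoids $C$ and uses $xy$.

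If some $v\in\sigma$ were outside $C$, we could replace that edge by $x,v,y$, contradicting the separation. Hence $\sigma\subseteq C\subseteq W_0$, which gives $C\cap T=\sigma$. ∎

### A.3 Proof of Lemma 12

Start from the root, and $k$ times replace a leaf by a complete $s$-ary tree of depth two. The result has $1+ks(s+1)$ nodes and $\ell=1+k(s^2-1)$ leaves, all of even depth.

Take all internal nodes, together with any set of leaves such that no brood is omitted entirely. This set is admissible. At most $\ell/s$ broods consist only of leaves, so the number of choices is at least
$$2^\ell(1-2^{-s})^{\ell/s}=(2^s-1)^{\ell/s}\ge\beta_s^{\,ks(s+1)}.\qquad∎$$

## B OMITTED PROOFS OF UPPER BOUND

### B.1 Proof of Lemma 14

Let $\mathcal G'$ witness the window, let $u$ be the source of $\mathcal G'[Y]$, and put $L=\mathrm{pa}_{\mathcal G'}(Y)\setminus Y\subseteq P$. By (E2), $\mathrm{pa}_{\mathcal G'}(u)=\mathrm{pa}_{[\mathcal G]}(u)\cup K$ for an undirected clique $K$.

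We claim that $L=(\mathrm{pa}_{[\mathcal G]}(Y)\cup K)\setminus Y$. The inclusion $\supseteq$ is clear. Given $q\in L$, let $v$ be its first child in $Y$ in a topological order. If $v=u$, we are done. Otherwise $v$ has a parent $v'\in Y$. The node $v'$ is not a child of $q$, by the choice of $v$. It is not a parent of $q$, as $P$ is ancestral. So $q\to v\leftarrow v'$ is a v-structure, and $q\in\mathrm{pa}_{[\mathcal G]}(v)$. This proves the claim.

In $(\mathcal G')^m_{P\cup Y}$, all neighbors of $Y$ lie in $Y\cup L$. Thus $Y\perp P\setminus L\mid L$ holds in $\mathcal G$, and hence in $\mathcal H$.

If $p\in P\setminus L$, the conclusion follows by weak union and decomposition. Otherwise put $C=(L\cup Z)-t-p$. Both graphs satisfy $t\perp P\setminus L\mid C+p$. By (D4), the statement in the lemma is equivalent in each graph to $t\perp p\mid C$. This is a class-II test. ∎

### B.2 Proof of Lemma 15

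Consider a sequence $S_1,\dots,S_k$ of disjoint nonempty sets, with prefix unions $P_0=\varnothing,P_1,\dots,P_k$. Call it *sorted* for a DAG $\mathcal G'\in[\mathcal G]$ if, for each $i$:

- $P_i$ is ancestral in $\mathcal G'$; and
- $S_i$ lies in a strong component $\tau_i$ of $\mathcal H$ that is disjoint from $\mathrm{an}_{\mathcal H}(P_{i-1})$.

If a sorted sequence covers $V$, the $\tau_i$ are distinct, so $S_i=\tau_i$. Each $P_i$ is then ancestral in $\mathcal H$, as required. It therefore suffices to apply the following claim $n$ times, starting from the empty sequence.

**Claim.** *Let $S_1,\dots,S_k$ be sorted for $\mathcal G'$, and let $w\notin P_k$ be such that $P_k+w$ is ancestral in $\mathcal G'$. By reorienting only edges inside $P_k+w$, one can obtain a DAG in $[\mathcal G]$ that has a sorted sequence with union $P_k+w$.*

We use induction on $k$. If $w\notin\mathrm{an}_{\mathcal H}(P_k)$, append the set $\{w\}$. This covers $k=0$. If $w\in\tau_k$, add $w$ to $S_k$.

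In the remaining case, write $P=P_{k-1}$, $S=S_k$ and $\tau=\tau_k$, so that $w\in\mathrm{an}_{\mathcal H}(P\cup S)\setminus\tau$. Then
$$\tau\cap\mathrm{an}_{\mathcal H}(P+w)=\varnothing.\tag{3}$$
Otherwise $\tau$ would reach $w$. As $w$ reaches $P$ or $S$, either $\tau$ would reach $P$ or $w$ would lie in $\tau$, and both are excluded.

It is enough to reorient edges inside $S+w$, staying among the DAGs of $[\mathcal G]$, so that $P+w$ becomes ancestral. We can then apply the induction hypothesis to $S_1,\dots,S_{k-1}$ and $w$. By (3), appending $S$ to the resulting sequence keeps it sorted.

Let $Y=\mathrm{an}_{\mathcal G'}(w)\setminus P\subseteq S+w$. If $Y=\{w\}$, no reorientation is needed. Otherwise the sources of $\mathcal G'[Y]$ lie in $\tau$, so $(P,Y)$ is a window by Lemma 13. We establish two properties of $\mathcal G'$.

*(i) There is no v-structure $p\to e\leftarrow t$ with $e,t\in Y$.* Suppose there is one. Then $p\in P\cup Y$ and $t\in S$. Put $Z=Y\cap\mathrm{an}_{\mathcal G'}(\{p,t\})$. The set $P\cup Z$ is ancestral in $\mathcal G'$ and contains no common child of $p$ and $t$. So $t\perp p\mid(P\cup Z)-t-p$ holds in $\mathcal G$, and hence in $\mathcal H$.

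Since $t\in\tau$, we have $e\in\mathrm{an}_{\mathcal H}(P\cup S)=\mathrm{an}_{\mathcal H}(P+t)$. By (D2), the independence persists in $\mathcal H$ when $e$ is added to $Z$. Lemma 14 transfers it to $\mathcal G$, where it is false because $e$ is a common child.

*(ii) Every $p\in P$ with a child in $Y$ is a parent of $w$.* Otherwise $w\perp p\mid(P\cup Y)-w-p$ holds in $\mathcal G$, and hence in $\mathcal H$. By (3) and (D3), $w\perp_{\mathcal H}p\mid P-p$. Lemma 14 transfers this to $\mathcal G$. But $\mathcal G'$ has a directed path from $p$ to $w$ through $Y$, a contradiction.

Now let $p\in P$ be a parent of $e\in Y$, and let $t\in Y$ be another parent of $e$. By (i), $p$ and $t$ are adjacent, and $p\to t$ because $P$ is ancestral. Starting from (ii) and moving backwards from $w$, we find that all nodes of $Y$ have the same set $L$ of parents in $P$.

By (i) and (E4), we can reorient $\mathcal G'[Y]$ without cycles or v-structures so that $w$ is a source. The whole graph stays acyclic, and parent sets outside $Y$ do not change. Both before and after, the v-structures at a node of $Y$ are given by the nonadjacent pairs in $L$. So the new DAG lies in $[\mathcal G]$, and $P+w$ is ancestral in it. ∎

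## C OMITTED PROOF FOR CYCLIC HYPOTHESES

*Proof of Lemma 16.* The families of $\mathcal H$ are cliques of $M$ that cover all its edges. We count those contained in $R$.

Stations are three steps apart on the ring. So a ring node is adjacent to base nodes only if it is a station or immediately precedes the station of a routine pair. Inspecting these neighborhoods shows that every clique of $M$ with at least two nodes, one of them on the ring, lies in exactly one set $K_v$ with $v\in R'$. Call such a clique *of type $v$*. Each $K_v$ contains an edge at a ring node, so $\mathcal H$ has a family of each type $v$.

Call a family *of color type* if it contains $w$ and a node of $U$. Such a family lies in $R$, since nodes of $U$ have no neighbors outside $R$. It contains no ring node, since no pair $wu$ is routine. These families cover all edges $wu$, so their intersections with $U$ are independent sets of $\Gamma$ that cover $U$. As $\Gamma$ is not 3-colorable, there are at least four of them.

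We have found $|R'|+4=|R|$ distinct families inside $R$. Each belongs to a node of $R$, so they are exactly the families of the nodes of $R$. Hence $R$ is ancestral in $\mathcal H$.

In particular, there is exactly one family $\Phi_v$ of each type $v\in R'$. It covers all edges of $K_v$ at ring nodes, so $\Phi_v=K_v$. There are also exactly four families of color type.

Each edge $wr_j$ is covered by a family inside $R$, because $r_j$ has no neighbors outside $R$. This pair is not routine, so the family is of color type. Choose one and call it $\Phi_{r_j}$. These three families are distinct, because the $r_j$ are pairwise nonadjacent. Call the fourth one $\Phi_w$.

We have now labeled the families of $R$ bijectively so that $v\in\Phi_v$. Let $\mathcal F$ be the directed graph on $R$ in which $v$ has family $\Phi_v$. (This relabeling is a form of the cycle reversal of Richardson, 1996b.) The graph $\mathcal F$ contains the ring, and every base node is a parent of a station. Each node of $U+x+y$ is a child of a station, and each of $w,r_1,r_2,r_3$ has a parent in $U$. So $\mathcal F$ is strongly connected.

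Finally, let $W$ be ancestral in $\mathcal H$, and put $W'=W\cap R$. Then $W'$ contains the $|W'|$ families of its own nodes. Their labels are distinct and lie in $W'$, so they exhaust $W'$. Thus $\Phi_v\subseteq W'$ for every $v\in W'$, which means that $W'$ is ancestral in $\mathcal F$. It is therefore empty or all of $R$. ∎
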